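\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pml}{\widehat p_n^{\rm ML}}
\newcommand{\pgn}{\widehat p_n^{\rm GN}}

\begin{document}

\title{\bf RSS-Based Localization in Gaussian Noise: A Short Proof of
Consistency and Asymptotic Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider locating a source from $n$ received signal strength measurements
with i.i.d.\ Gaussian noise in decibels and known propagation constants. Hu et
al.\ showed that linear least squares followed by one Gauss--Newton step has the
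same efficient limit law as the maximum likelihood (ML) estimator. The sensors
are assumed to lie in a compact set that excludes the source, with a limiting
distribution that is not concentrated on a hyperplane, nor on a sphere if the
noise variance is unknown. We give a short, self-contained proof of this theorem.
The least squares formula is a Lipschitz left inverse of the noise-free model on
bounded sets, so one matrix bound gives localizability, nonsingular Fisher
information and the rate of the first step. One Taylor expansion then treats the
two-step and ML estimators together, and one union bound shows that the global
ML estimator is consistent. No theorem on nonlinear regression or one-step
estimation is quoted, and no central limit theorem is needed. The proof also
shows that the two estimators differ by $O_p(1/n)$.
\end{abstract}

\noindent\textbf{Keywords:} Received signal strength, Source localization,
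Maximum likelihood, Gauss--Newton iteration, Asymptotic efficiency

\section{Introduction}

The power received from a radio source decays with distance, so received signal
strength (RSS) measurements at known sensor positions carry information about
where the source is. Under log-normal shadowing, recovering its position is a
nonlinear regression problem with Gaussian errors. The likelihood is not
concave, and the regression function has a logarithmic singularity at every
sensor.

Practical estimators either search the likelihood locally or replace it by a
tractable criterion, such as a linear least squares (LS) problem \cite{So} or an
eigenvalue problem \cite{Larsson}. Hu, Zeng, Xue, Fang, Wu and Mu \cite{Hu}
combine the two approaches. They compute a $\sqrt n$-consistent LS estimate,
apply one Gauss--Newton (GN) step, and show that the result is asymptotically
efficient and equivalent to the maximum likelihood (ML) estimator. There are
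parallel results for ranges \cite{TOA}, range differences \cite{TDOA} and angles
of arrival \cite{AOA}.

The proof in \cite{Hu}, which is the only one we know for this theorem, has a
geometric part and a statistical part. The geometric part makes four separate
nondegeneracy arguments: for localizability, for the Fisher information, and for
two Gram matrices. The statistical part proves uniform convergence by the
Arzel\`a--Ascoli theorem, and then quotes Jennrich's theory of nonlinear least
squares \cite{Jennrich} and a one-step theorem \cite{Lehmann,Mu}. The
verification of Jennrich's conditions is omitted. It takes some work, since his
parameter set is compact, whereas the ML problem is posed on the whole space,
singularities included.

We prove the theorem directly, for the same estimators and in the same setting:
Gaussian noise, sensors in a compact set away from the source, and a
nondegenerate limiting sensor distribution (Assumptions
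\ref{a:noise}--\ref{a:sphere}). Three observations keep the proof short.
\begin{enumerate}
\item[(i)] \emph{The first step inverts the model.} On noise-free data, LS
returns the source exactly. A bound on the LS matrix therefore implies both
localizability and nonsingularity of the Fisher information, and the geometric
assumptions are used only once.
\item[(ii)] \emph{The ML estimator is a fixed point of the GN step.} To first
order, that step sends all points near the source to the same Gaussian vector,
whose covariance is exactly the inverse Fisher information. This one estimate
replaces both the asymptotic normality theorem and the one-step theorem.
\item[(iii)] \emph{A crude grid controls the global ML problem.} Any point that
fits the data as well as the source does is at distance between $e^{-C\sqrt n}$
and $e^{C\sqrt n}$ from every sensor. So $e^{O(\sqrt n)}$ grid points suffice,
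and neither the singularities nor infinity need separate treatment.
\end{enumerate}
The resulting Theorem \ref{t:main} has a slightly stronger conclusion than the
original: the two estimators differ by $O_p(1/n)$ rather than $o_p(1/\sqrt n)$.

Several ingredients are borrowed. The estimators are those of \cite{Hu}, and our
Lemma \ref{l:gram} and Theorem \ref{t:ls} condense the LS arguments given there.
Linearizing squared distances is a standard device; see \cite{So,TOA}. The
large-sample analysis of GN iterations goes back to Hartley and Booker
\cite{Hartley} and Jennrich \cite{Jennrich}. The fixed-point view in (ii) is
also classical: see Osborne \cite{Osborne} for the fast contraction of GN in
large samples, and Robinson \cite{Robinson} for the stochastic distance between
an iterate and its target. Combining the basic inequality of least squares with
a finite net is the entropy method of van de Geer \cite{vdG87,vdG90}. Our
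contribution is the use of (i) and (iii) in this model, and the arrangement that
reduces the theorem to elementary estimates.

Section \ref{s:model} sets up the model, and Section \ref{s:loc} treats
localizability. Section \ref{s:ml} concerns the ML estimator and the GN step,
and Section \ref{s:ls} the initial estimators. The main theorem is in Section
\ref{s:alg}, followed by conclusions in Section \ref{s:con}. Appendix A gives
the proofs, and Appendix B records two elementary probability bounds.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and
the Frobenius norm of a matrix, and $[a;b]$ for stacked column vectors. If $D$
has full column rank, then $D^+\triangleq(D^TD)^{-1}D^T$. The symbols $O_p$ and
$o_p$ denote orders in probability. Positive constants $c,C$ do not depend on
$n$, on the sensor index, on the variable $p$ or on the noise realization. The
value of $C$ may change from line to line.

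\section{Problem formulation}\label{s:model}

A source is located at an unknown point $p^0\in\R^m$, and sensors at known
points $p_1,p_2,\ldots$, with repetitions allowed. In applications $m$ is $2$ or
$3$, but any fixed dimension will do. With $d_i\triangleq\|p_i-p^0\|$, the power
$P_i$ at sensor $i$ satisfies
\[
10\log_{10}P_i=10\log_{10}P_0-10\alpha\log_{10}d_i+\varepsilon_i .
\]

\begin{assum}\label{a:noise}
The positive constants $P_0$ and $\alpha$ are known, and the $\varepsilon_i$ are
independent $\mathcal N(0,\sigma^2)$ variables with $0<\sigma<\infty$.
\end{assum}

Put $y_i\triangleq\alpha^{-1}\log_{10}(P_0/P_i)$,
$\omega_i\triangleq-\varepsilon_i/(10\alpha)$ and
$\tau\triangleq\sigma/(10\alpha)$. On
$\cD_n\triangleq\R^m\setminus\{p_1,\ldots,p_n\}$ define
$f_i(p)\triangleq\log_{10}\|p-p_i\|$. Stacking the first $n$ measurements gives
\begin{equation}\label{e:model}
y=f(p^0)+\omega,\qquad \omega\sim\mathcal N(0,\tau^2I_n).
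\end{equation}
Let $J(p)$ be the $n\times m$ Jacobian of $f$, and let
$M_n(p)\triangleq J(p)^TJ(p)/n$.

\section{Asymptotic localizability from a left inverse}\label{s:loc}

This section states the conditions on the sensors and turns them into a lower
bound on $\|f(p)-f(p^0)\|$.

\begin{assum}\label{a:compact}
There are disjoint compact sets $\cP^0$ and $\cP$ with $p^0\in\cP^0$ and
$p_i\in\cP$ for all $i$.
\end{assum}

\begin{assum}\label{a:plane}
The empirical distribution of $p_1,\ldots,p_n$ converges weakly to a probability
measure $\mu$, and $\mu(H)<1$ for every affine hyperplane $H$.
\end{assum}

Thus $\mu(\cP)=1$, and
\begin{equation}\label{e:weak}
\frac1n\sum_{i=1}^n g(p_i)\to\int g\,d\mu
\qquad\text{for every continuous $g$ on $\cP$.}
\end{equation}
The next condition is needed only for the initial estimator that does not use
$\sigma$.

\begin{assum}\label{a:sphere}
We have $\mu(S)<1$ for every sphere $S\subset\R^m$ (every circle, if $m=2$).
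\end{assum}

\begin{rem}
These are the assumptions of \cite{Hu}, with two differences in wording. First,
we drop its geometric conditions at each finite $n$, which are not needed.
Second, \cite{Hu} calls $\cP^0$ and $\cP$ bounded in its assumption and treats
them as compact in its proofs. Boundedness alone is not enough. Take
$\cP^0=\{p^0\}$ and move each sensor whose index $i$ is a perfect square to
distance $1/i$ from $p^0$. Then $\mu$ is unchanged, but
$\operatorname{tr}M_n(p^0)\ge n/\ln^2 10$ for square $n$, so the limit matrix
$M^0$ in the theorem does not exist.
\end{rem}

Let $q(p)\in\R^n$ have entries $q_i(p)\triangleq\|p-p_i\|^2$. Let $X$ and $\Phi$
have $i$th rows $[-2p_i^T,\,1]$ and $[-2p_i^T,\,1,\,\|p_i\|^2]$, respectively.
Expanding the square gives
\begin{equation}\label{e:lift}
q(p)=q(0)+X\,[p;\|p\|^2]=\Phi\,[p;\|p\|^2;1].
\end{equation}
Hyperplanes and spheres enter the argument only through the following lemma.

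\begin{lem}\label{l:gram}
Under Assumptions \ref{a:compact}--\ref{a:plane}, $X$ has full column rank for
large $n$, and $\|X^+\|=O(1/\sqrt n)$. If Assumption \ref{a:sphere} also holds,
the same is true of $\Phi$.
\end{lem}

\begin{defn}[\cite{Hu}]
The source is asymptotically localizable if
$h_n(p)\triangleq\|f(p)-f(p^0)\|^2/n$ converges on $\cP^0$ to a function whose
only minimizer is $p^0$.
\end{defn}

By \eqref{e:lift}, we can recover $p$ from $f(p)$ by exponentiating, subtracting
$q(0)$ and applying $X^+$. Lemma \ref{l:gram} makes this recovery stable, so $f$
must keep points apart.

\begin{thm}\label{t:loc}
Under Assumptions \ref{a:compact}--\ref{a:plane}, there is $c>0$ such that, for
all large $n$,
\begin{equation}\label{e:sep}
\|f(p)-f(p^0)\|\ge c\sqrt n\,\min\{1,\|p-p^0\|\}
\qquad\text{for all }p\in\cD_n .
\end{equation}
Moreover, the source is asymptotically localizable, $M_n(p^0)\succeq c^2I$ for
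large $n$, and $M^0\triangleq\lim_n M_n(p^0)$ exists and is nonsingular.
\end{thm}

\section{Maximum likelihood estimator and Gauss--Newton step}\label{s:ml}

Both estimators will be compared with one Gaussian vector. The Fisher
information matrix of \eqref{e:model} is $F=\tau^{-2}J(p^0)^TJ(p^0)$, which is
invertible for large $n$ by Theorem \ref{t:loc}. Define
\begin{equation}\label{e:Z}
Z_n\triangleq J(p^0)^+\omega .\qquad\text{Then}\quad
Z_n\sim\mathcal N(0,F^{-1})\quad\text{and}\quad nF^{-1}\to\tau^2(M^0)^{-1}.
\end{equation}

\subsection{The maximum likelihood estimator}

An ML estimator $\pml$ is any measurable choice of a global minimizer of
$\|y-f(p)\|^2$ on $\cD_n$. Minimizers exist because this function is continuous
and tends to infinity at each sensor and as $\|p\|\to\infty$. We do not restrict
the search to $\cP^0$.

\begin{prop}\label{p:ml}
Under Assumptions \ref{a:noise}--\ref{a:plane}, $\pml\to p^0$ almost surely.
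\end{prop}

This proposition is used only for the statements about $\pml$. The efficiency of
the two-step estimator does not depend on it.

\subsection{The Gauss--Newton step}

One GN step from $p$ leads to
\begin{equation}\label{e:gn}
G_n(p)\triangleq p+M_n(p)^{-1}s_n(p),\qquad
s_n(p)\triangleq\frac1nJ(p)^T\big(y-f(p)\big).
\end{equation}
Near the source, the outcome hardly depends on the starting point.

\begin{lem}\label{l:gn}
Under Assumptions \ref{a:noise}--\ref{a:plane}, there are a constant $r>0$ and
random variables $K_n=O_p(1)$ with the following property. For all large $n$ and
all $\|\delta\|\le r$, the point $G_n(p^0+\delta)$ is defined, and
\begin{equation}\label{e:key}
\|G_n(p^0+\delta)-p^0-Z_n\|\le K_n\|\delta\|\big(\|\delta\|+n^{-1/2}\big).
\end{equation}
\end{lem}

Since $K_n$ does not depend on $\delta$, the bound applies to starting points
computed from the same data.

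\section{The $\sqrt n$-consistent initial estimators}\label{s:ls}

We recall the two initial estimators of \cite{Hu}. The matrix called $X$ there
is $bX$ in our notation, with $b$ defined below.

\subsection{Model transformation}

Let $\Gamma\in\R^n$ have entries $10^{2y_i}=d_i^2\,10^{2\omega_i}$, and put
$b\triangleq\E\,10^{2\omega_1}=\exp(2\tau^2\ln^210)>1$. Then
\begin{equation}\label{e:gamma}
\Gamma=b\,q(p^0)+V,\qquad V_i\triangleq d_i^2\,(10^{2\omega_i}-b).
\end{equation}
The $V_i$ are independent and centered. Their variances $d_i^4b^2(b^2-1)$ are
uniformly bounded.

\subsection{Least squares with known or unknown noise variance}

If $\sigma$ is known, then so is $b$, and the estimator is
\begin{equation}\label{e:known}
\widehat\theta_n\triangleq X^+\big(\Gamma/b-q(0)\big),\qquad
\widehat p_n\triangleq[\widehat\theta_n]_{1:m}.
\end{equation}
If $\sigma$ is unknown, it is
\begin{equation}\label{e:unknown}
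\widehat\beta_n\triangleq\Phi^+\Gamma,\qquad
\widehat p_n\triangleq
[\widehat\beta_n]_{1:m}\big/\max\{1,[\widehat\beta_n]_{m+2}\}.
\end{equation}

\begin{thm}\label{t:ls}
Under Assumptions \ref{a:noise}--\ref{a:plane}, the estimator \eqref{e:known}
satisfies $\widehat p_n-p^0=O_p(1/\sqrt n)$. Under Assumptions
\ref{a:noise}--\ref{a:sphere}, so does \eqref{e:unknown}, and so does its
variant with denominator $[\widehat\beta_n]_{m+2}$.
\end{thm}

\section{The two-step algorithm and its asymptotic efficiency}\label{s:alg}

The algorithm of \cite{Hu} takes $O(n)$ arithmetic operations.

\smallskip
\textbf{Step 1.} Compute $\widehat p_n$ from \eqref{e:known} if $\sigma$ is
known, and from \eqref{e:unknown} otherwise.

\textbf{Step 2.} Return $\pgn\triangleq G_n(\widehat p_n)$.
\smallskip

\noindent If either step is undefined, return an arbitrary fixed point. Under
the assumptions below, the probability of this tends to zero.

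\begin{thm}[Main theorem]\label{t:main}
Let Assumptions \ref{a:noise}--\ref{a:plane} hold. For the statements involving
$\pgn$ with unknown $\sigma$, let Assumption \ref{a:sphere} hold as well. Then
\[
\pgn=p^0+Z_n+O_p(1/n),\qquad \pml=p^0+Z_n+O_p(1/n).
\]
In particular, $\pgn-\pml=O_p(1/n)$, both estimators are consistent, and both
$\sqrt n(\pgn-p^0)$ and $\sqrt n(\pml-p^0)$ converge in distribution to
\[
\mathcal N\Big(0,\ \frac{\sigma^2}{100\alpha^2}(M^0)^{-1}\Big).
\]
This covariance is the limiting Cram\'er--Rao bound $\lim_n nF^{-1}$.
\end{thm}

\begin{rem}
Theorem \ref{t:main} and Proposition \ref{p:ml} contain the conclusion of
\cite{Hu} for its Algorithm 1, together with its Proposition 1. Our proof allows
any $\sqrt n$-consistent starting point, so it also gives Lemma 2 of \cite{Hu}.
Theorems 1--3 of that paper are contained in our Theorems \ref{t:loc} and
\ref{t:ls}. As in all these formal statements, efficiency refers to the limit
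law. A footnote in \cite{Hu} describes efficiency in terms of mean squared
error, but convergence of moments is not proved there or claimed here.
\end{rem}

\section{Conclusion}\label{s:con}

Under Assumptions \ref{a:noise}--\ref{a:plane}, and Assumption \ref{a:sphere}
when the variance is unknown, the efficiency of the two-step RSS estimator
follows from a bound on the LS matrix and a Taylor expansion of the score. A
union bound over a grid extends the conclusion to the global ML estimator. Both
estimation errors lie within $O_p(1/n)$ of the same Gaussian vector, whose
covariance is the inverse Fisher information. The estimators are unchanged, so
we refer to \cite{Hu} for simulations.

\section*{Appendix A: Proofs of results}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

Throughout, $n$ is sufficiently large.

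\subsection{Proof of Lemma \ref{l:gram}}

Let $D$ be $X$ or $\Phi$, and write its $i$th row as $\phi(p_i)^T$. By
\eqref{e:weak}, $D^TD/n\to\int\phi\phi^Td\mu$. For $v\ne0$, the zero set of
$x\mapsto v^T\phi(x)$ is contained in a hyperplane or, when $D=\Phi$, possibly
in a sphere. Its $\mu$-measure is therefore less than one, and
$\int(v^T\phi)^2d\mu>0$. So the limit matrix is positive definite, and
$\|D^+\|^2=\operatorname{tr}\big((D^TD)^{-1}\big)=O(1/n)$. \qed

\subsection{Proof of Theorem \ref{t:loc}}

Choose $R\ge\|p^0\|$ so that $\|p\|>R$ implies $\|p-p_i\|\ge10d_i$ for all $i$.
For such $p$, every entry of $f(p)-f(p^0)$ is at least $1$, and \eqref{e:sep}
holds with any $c\le1$.

For $\|p\|\le R$, the numbers $f_i(p)$ have a common upper bound $L$, and
$t\mapsto10^{2t}$ is Lipschitz on $(-\infty,L]$. By \eqref{e:lift}, the first
$m$ entries of $X^+(q(p)-q(p^0))$ form the vector $p-p^0$. Since
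$q_i=10^{2f_i}$, Lemma \ref{l:gram} gives
\[
\|p-p^0\|\le\|X^+\|\,\|q(p)-q(p^0)\|\le\frac{C}{\sqrt n}\|f(p)-f(p^0)\|.
\]
This proves \eqref{e:sep}.

By \eqref{e:weak}, $M_n(p^0)$ converges, and so does $h_n(p)$ for every
$p\notin\cP$. The limit of $h_n$ vanishes at $p^0$, and by \eqref{e:sep} it is
positive elsewhere. Finally, put $p=p^0+tv$ in \eqref{e:sep}, divide by $t$ and
let $t\downarrow0$. We obtain $\|J(p^0)v\|\ge c\sqrt n\|v\|$ for every $v$. Thus
$M_n(p^0)\succeq c^2I$, and hence $M^0\succeq c^2I$. \qed

\subsection{Proof of Proposition \ref{p:ml}}

Write $u(p)\triangleq f(p)-f(p^0)$ and $\widehat u\triangleq u(\pml)$.
Minimality gives $\|\omega-\widehat u\|\le\|\omega\|$, that is,
\begin{equation}\label{e:basic}
\|\widehat u\|^2\le2\,\omega^T\widehat u .
\end{equation}
In particular $\|\widehat u\|\le2\|\omega\|$. By the strong law of large
numbers, almost surely $\|\omega\|\le2\tau\sqrt n$ for all large $n$. Then
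$\pml$ lies in the deterministic set
\[
S_n\triangleq\{p\in\cD_n:\ \|u(p)\|\le4\tau\sqrt n\}.
\]

Put $N\triangleq10^{5\tau\sqrt n}$. The $f_i(p^0)$ are bounded, so every
$p\in S_n$ satisfies $|f_i(p)|\le5\tau\sqrt n$, or equivalently
\[
1/N\le\|p-p_i\|\le N,\qquad i=1,\ldots,n.
\]
Partition $\R^m$ into a grid of cubes of side $N^{-2}$. Form a deterministic set
$T_n$ by choosing one point of $S_n$ from each cube that meets $S_n$. Since
$S_n$ lies within distance $N$ of $p_1$, we have
$|T_n|\le(2N^3+2)^m\le e^{C\sqrt n}$. Since $\log_{10}$ is $N$-Lipschitz on
$[1/N,\infty)$, any $p,p'\in S_n$ in the same cube satisfy
\begin{equation}\label{e:net}
\|u(p)-u(p')\|\le\sqrt n\cdot N\cdot\sqrt m\,N^{-2}\le1 .
\end{equation}

For each $p'\in T_n$, the variable $\omega^Tu(p')$ is centered Gaussian with
variance at most $16\tau^4n$. Lemma \ref{l:aux}(ii) and a union bound give
\[
\mathbb P\Big(\max_{p'\in T_n}\omega^Tu(p')>n^{5/6}\Big)
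\le\exp\Big(C\sqrt n-\frac{n^{2/3}}{32\tau^4}\Big),
\]
which is summable in $n$. By the Borel--Cantelli lemma, \eqref{e:basic} and
\eqref{e:net}, almost surely for all large $n$,
\[
\|\widehat u\|^2\le2n^{5/6}+2\|\omega\|=o(n).
\]
Now \eqref{e:sep} forces $\pml\to p^0$. \qed

\subsection{Proof of Lemma \ref{l:gn}}

Choose $r$ so that the closed ball of radius $r$ about $p^0$ misses $\cP$, and
let $p=p^0+\delta$ lie in this ball. By compactness, the $f_i$ and their
derivatives up to order three are bounded on the ball, uniformly in $i$. Hence
$\|M_n(p)-M_n(p^0)\|\le C\|\delta\|$. After decreasing $r$, Theorem \ref{t:loc}
gives $M_n(p)\succeq(c^2/2)I$, so $G_n(p)$ is defined.

Put
\[
W_n\triangleq\frac1n\sum_{i=1}^n\omega_i\nabla^2f_i(p^0),\qquad
a_n\triangleq1+\frac1n\sum_{i=1}^n|\omega_i| .
\]
At $p^0$, the function $s_n(p)=n^{-1}\sum_i\nabla f_i(p)\,(y_i-f_i(p))$ has
value $M_n(p^0)Z_n$ and Jacobian $W_n-M_n(p^0)$. Its second derivatives are
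bounded by $Ca_n$ on the ball, because $|y_i-f_i(p)|\le|\omega_i|+C$ there.
Taylor's formula gives
\[
s_n(p)=M_n(p^0)(Z_n-\delta)+W_n\delta+\rho,\qquad \|\rho\|\le Ca_n\|\delta\|^2 .
\]
Substituting this into \eqref{e:gn}, we find
\[
M_n(p)\big(G_n(p)-p^0-Z_n\big)
=\big(M_n(p)-M_n(p^0)\big)(\delta-Z_n)+W_n\delta+\rho .
\]
Thus \eqref{e:key} holds with
$K_n\triangleq C\big(a_n+\sqrt n\|Z_n\|+\sqrt n\|W_n\|\big)$. We have
$\E a_n\le1+\tau$. Also $\E\|Z_n\|^2\le C/n$ by \eqref{e:Z}, and
$\E\|W_n\|^2\le C/n$ by Lemma \ref{l:aux}(i) applied to each entry. So $\E K_n$
is bounded, and $K_n=O_p(1)$. \qed

\subsection{Proof of Theorem \ref{t:ls}}

Let $\theta^0\triangleq[p^0;\|p^0\|^2]$ and $\beta^0\triangleq b\,[\theta^0;1]$.
By \eqref{e:lift} and \eqref{e:gamma},
\[
\widehat\theta_n-\theta^0=X^+V/b,\qquad \widehat\beta_n-\beta^0=\Phi^+V .
\]
Under the respective assumptions, Lemmas \ref{l:gram} and \ref{l:aux}(i) show
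that each error has mean square $O(1/n)$, and hence is $O_p(1/\sqrt n)$. This
settles \eqref{e:known}. Since $[\beta^0]_{m+2}=b>1$, both versions of
\eqref{e:unknown} agree near $\beta^0$ with the smooth map
$\beta\mapsto[\beta]_{1:m}/[\beta]_{m+2}$. This map sends $\beta^0$ to $p^0$, so
the rate carries over. \qed

\subsection{Proof of Theorem \ref{t:main}}

By Lemma \ref{l:gn}, any estimator $\widetilde p_n$ with
$\widetilde p_n-p^0=O_p(1/\sqrt n)$ satisfies
\begin{equation}\label{e:any}
G_n(\widetilde p_n)=p^0+Z_n+O_p(1/n).
\end{equation}
By Theorem \ref{t:ls} this applies to $\widehat p_n$, which gives the expansion
of $\pgn$.

Now let $\delta_n\triangleq\pml-p^0$. By Proposition \ref{p:ml}, with
probability tending to one we have $\|\delta_n\|\le r$ and
$K_n(\|\delta_n\|+n^{-1/2})\le1/2$. The gradient of $\|y-f(p)\|^2$ is
$-2n\,s_n(p)$ and $\cD_n$ is open, so $s_n(\pml)=0$. On the event just
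described, therefore, $G_n(\pml)=\pml$, and \eqref{e:key} gives
\[
\|\delta_n-Z_n\|\le\tfrac12\|\delta_n\|,\qquad\text{so that}\qquad
\|\delta_n\|\le2\|Z_n\| .
\]
Hence $\delta_n=O_p(1/\sqrt n)$, and \eqref{e:any} with $\widetilde p_n=\pml$ is
the expansion of $\pml$. The limit laws follow from \eqref{e:Z}, because
$\sqrt nZ_n$ is centered Gaussian with covariance tending to
$\tau^2(M^0)^{-1}$. \qed

\section*{Appendix B: Auxiliary lemma}
\setcounter{lem}{0}
\renewcommand{\thelem}{B\arabic{lem}}

\begin{lem}\label{l:aux}
Let $v>0$.
\begin{enumerate}
\item[(i)] If a random vector $\xi$ has independent centered entries with
variances at most $v$, then $\E\|A\xi\|^2\le v\|A\|^2$ for every deterministic
matrix $A$.
\item[(ii)] If $\zeta$ is a centered Gaussian variable with variance at most
$v$, then $\mathbb P(\zeta>t)\le e^{-t^2/(2v)}$ for every $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}
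In (i) the cross terms vanish, so $\E\|A\xi\|^2=\sum_{j,i}A_{ji}^2\,\E\xi_i^2$.
For (ii), Markov's inequality gives
$\mathbb P(\zeta>t)\le e^{-\lambda t}\,\E e^{\lambda\zeta}
\le e^{-\lambda t+\lambda^2v/2}$ for $\lambda>0$. Take $\lambda=t/v$.
\end{proof}

\end{document}
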